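# Optimal Transition Matching: Backbone Evaluations, Training Loss and Token Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition Matching (TM) adds two freedoms to diffusion and flow models. The supervising process is arbitrary, and each token is generated by a small flow-matching head instead of being predicted by its mean. We determine how many backbone evaluations these freedoms can save. Let the data be $n$ bits, and let the model be trained to excess loss $\delta\le c/n$ per token. We optimize over all supervising processes, all parametrizations with bounded tokens, and all samplers. The number of evaluations needed for a fixed total variation accuracy is then $\Theta(1+n^2\delta)$ for mean prediction, and
$$\Theta\big(1+n(n\delta)^k\big)$$
for a flow head on tokens of fixed dimension $k\ge2$. Token dimension is therefore the exponent of the trade-off. At the loss where one evaluation suffices for TM, every mean-prediction design needs $\Omega(n^{1-1/k})$. If $\delta>C/n$, no number of evaluations suffices. We also prove matching bounds for each sparsely supported distribution, up to relabeling and small perturbations. In these bounds $n$ is replaced by the number of probability scales that carry the distribution's mass.

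## 1 Introduction

Diffusion and flow models turn generation into a regression problem. Their sampling cost is the number of times the trained network is evaluated, and for Gaussian noise this cost is now understood. In dimension $n$, with excess loss $\delta$ per coordinate, it is $\widetilde\Theta(\sqrt n+n^2\delta)$ (Chen et al., 2026; Wang and Zhang, 2026). Further worst-case gains must come from changing what the network is trained to do.

Shaul, Singer, Gat and Lipman (2025) proposed Transition Matching as a framework for such changes. A TM model may be supervised by any process. A large backbone reads the current state, and a small flow head generates each target token separately. The authors explored three designs, reported an almost sevenfold speed-up over flow matching for one of them, and credited its success to the richer kernel. This leaves two questions. What is the best design in the whole space? And does a generative head give anything that mean prediction could not get from a better supervising process?

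We answer both, up to constant factors, in the standard setting where the only guarantee on the network is its training loss.

(i) *Mean prediction.* No supervising process removes the term $n^2\delta$. The term $\sqrt n$ can be removed.

(ii) *Flow heads.* A head on $k$-dimensional tokens, $k\ge 2$, replaces $n\cdot(n\delta)$ by $n\cdot(n\delta)^k$, and no design does better. For example, take the token dimension $k=16$ of Shaul et al. and $\delta=cn^{-17/16}$. One backbone evaluation then suffices, while mean prediction needs $\Omega(n^{15/16})$.

The contributions are:

1. The optimal trade-off between evaluations and loss, for every fixed token dimension and every budget (Theorem 1).
2. A design that attains it. Its states and targets have linear size, its evaluations run in parallel, and its decoder takes polynomial time (Theorem 2). For $k\ge2$, a latent of constant dimension per token suffices (Proposition 3).
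3. A converse that holds for all designs, for each profile of probabilities with sparse support (Theorem 4).
4. A proof that, in the worst case, the head alone does not give the gain. The supervision must change as well (Proposition 5).

## 2 Optimal Transition Matching

We first describe the design space and then state the results. All proofs of numbered statements are in the appendices.

### 2.1 General framework

**Notation.** Data lie in $\mathcal X=\{0,1\}^n$, and $T$ is the number of backbone evaluations. Logarithms are natural unless a base is shown. The constants $c,C>0$, and those in $O,\Omega,\Theta,\asymp$, depend only on the token dimension $k$ and the accuracy $\varepsilon$. They may change from line to line. All maps are measurable.

**Problem definition.** The data distribution $p$ on $\mathcal X$ is unknown. The goal is an output whose law $\hat p$ satisfies $\mathrm{TV}(\hat p,p)\le\varepsilon$.

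**Supervising process and parametrization.** A TM training step draws a data point $X\sim p$, a condition $A$, and a target $Y$. The condition contains the time, the state and any history. Only the joint law of these variables matters. We therefore define a *design* to be a Markov kernel $q(\mathrm da,\mathrm dy\mid x)$, where $A$ lies in a standard Borel space and
$$Y=(Y^1,\dots,Y^m),\qquad Y^i\in[-1,1]^k .$$
The number of tokens $m$ is arbitrary, and the design is chosen before $p$. The bound on the tokens fixes the unit in which loss is measured.

**Kernel modeling and loss.** A *model* is a family of velocity fields $v^i_s(y\mid a)$, one per token. Its loss is the flow-matching loss used by Shaul et al.:
$$\mathcal L_p(v)=\frac1m\sum_{i=1}^m\mathbb E\,\big\|v^i_s(Y^i_s\mid A)-(Y^i-Z)\big\|^2,\qquad Y^i_s=sY^i+(1-s)Z. \tag{1}$$
Here $s$ is uniform on $[0,1]$ and $Z\sim\mathcal N(0,I_k)$, drawn independently.

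We write $k=0$ for *mean prediction*, which has no head. In that case $Y^i\in[-1,1]$, the model outputs numbers $v^i(a)$, and $\mathcal L_p(v)=\frac1m\sum_i\mathbb E(v^i(A)-Y^i)^2$. In both cases the *excess loss* is
$$\Delta_p(v)=\mathcal L_p(v)-\min_{v'}\mathcal L_p(v'),$$
with the minimum taken over all models.

**Sampling.** One *backbone evaluation* at $a$ reveals $v^i(\cdot\mid a)$ for all tokens $i$. A *sampler* is any randomized procedure that learns about $p$ only through at most $T$ adaptively chosen evaluations. As in the evaluation counts of Shaul et al., head steps are not included.

The *tolerance* of a design is the supremum of those $\delta$ for which some sampler has error at most $\varepsilon$ for every $p$ and every model with $\Delta_p(v)\le\delta$. Let $\delta^*_k(n,T,\varepsilon)$ be the supremum of the tolerance over all designs.

### 2.2 The optimal design

**The trade-off.** Define
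$$\delta_k(W,T)=\frac1W\,\Phi_k\!\Big(\frac TW\Big),\qquad \Phi_k(u)=\int_0^1\min\{1,u\sigma^{-k}\}\,\mathrm d\sigma. \tag{2}$$
For $T\ge W$ this equals $1/W$. For $T\le W$ it is, within a factor of two,
$$\frac{T}{W^2}\ \ (k=0),\qquad \frac{T}{W^2}\log\frac{eW}{T}\ \ (k=1),\qquad \frac1W\Big(\frac TW\Big)^{1/k}\ \ (k\ge2).$$
The function $\Phi_k$ is concave and nondecreasing, with $\Phi_k(0)=0$. So changing $W$ by a constant factor changes $\delta_k$ by at most a constant factor.

**Theorem 1.** *Fix $k\ge0$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ and all $T\ge1$,*
$$c\,\delta_k(n,T)\ \le\ \delta^*_k(n,T,\varepsilon)\ \le\ C\,\delta_k(n,T).$$

Solving for $T$ gives the counts in the abstract.

The intuition for (2) is as follows. The probability of a typical string may lie at any of about $n$ scales. As a result, $T$ evaluations can be expected to raise some string only to posterior weight $u\approx T/n$. A mean predictor that overlooks this string pays $u^2$. A flow head at time $s=1-\sigma$ resolves about $\sigma^{-k}$ cells of token space, so the string stands above the background once $\sigma^k\lesssim u$. For $k\ge2$, overlooking it then costs $u^{1+1/k}$, which is much more.

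**Precision Transition Matching.** The optimum is attained by the following design, named after the precision sampling method of Andoni, Krauthgamer and Onak (2011).

| | Supervising process | Parametrization | Modeling |
|---|---|---|---|
| **PTM** | affine hash of $X$ with log-uniform noise | codeword of $X$ at a hashed offset | $Y^i\mid A$, one token at a time |

The condition describes a random hash $x\mapsto(U_x,\Theta_x)$ into a torus. During training, the hash is occasionally shifted to give the data point a log-uniformly small value $U_X$. By Bayes' rule, the posterior probability that this was done for $x$ is proportional to $p(x)/U_x$.

The sampler feeds the backbone unshifted hashes. The weight of $x$ then exceeds a fixed threshold with probability nearly proportional to $p(x)$. The first string to exceed it is therefore nearly a sample. That string appears as a small spike in each token's posterior, and the positions of the spikes spell out its codeword. Appendix B gives the algorithms.

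Define the *level* of a string with $p(x)>0$ by $\mathrm{lev}_p(x)=\lfloor\log_2(1/p(x))\rfloor$.

**Theorem 2.** *Fix $k\ge0$ and $\varepsilon\in(0,1)$. Let $n,T,W\ge1$, and let $\mathcal I$ be a set of $W$ nonnegative integers. There are a design and a sampler with at most $T$ evaluations such that, for every $p$ and every model $v$,*
$$\mathrm{TV}(\hat p,p)\ \le\ p\{x:\mathrm{lev}_p(x)\notin\mathcal I\}+\varepsilon+C\,\frac{\Delta_p(v)}{\delta_k(W,T)}. \tag{3}$$
*The condition and the target consist of $O(n)$ real numbers. The evaluations are non-adaptive. The sampler uses $\mathrm{poly}(n,W)$ head steps and arithmetic operations.*

Leaving head steps uncounted would be misleading if the head had to be as complex as the backbone. It does not have to be.

**Proposition 3.** *Let $k\ge2$, and take the design of Theorem 2. For every $p$ and every integer $L\ge1$ there is a model $v^i_s(y\mid a)=g_s(y,h^i(a))$ with*
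$$h^i(a)\in\mathbb R^{L(k+1)},\qquad \Delta_p(v)\le CL^{-1/k}\,\delta_k(W,T).$$
*The head $g$ has a closed form and does not depend on $p$.*

A constant $L$ thus makes the last term of (3) smaller than $\varepsilon$.

**No design does better.** Let $\tau_W(p)$ be the mass of $p$ outside its $W$ heaviest levels. A *relabeling* of $p$ is its image under a permutation of $\mathcal X$.

**Theorem 4.** *Fix $k\ge0$ and $\varepsilon\in(0,1)$. Let $n,T,W\ge1$, and let $p$ be supported on at most $c2^n$ strings. For every design and every sampler with $T$ evaluations, there are a distribution $\tilde p$, within total variation $\varepsilon$ of a relabeling of $p$, and a model $v$ such that*
$$\Delta_{\tilde p}(v)\le C\,\delta_k(W,T)\qquad\text{and}\qquad \mathrm{TV}(\hat p,\tilde p)\ge\tau_W(p)-\varepsilon .$$

Theorems 2 and 4 match for each such $p$. Let $\mathcal I$ consist of the $W$ heaviest levels of $p$ and their neighbors, and let $\tilde p$ be within $\varepsilon$ of a relabeling $p'$. The strings with $\tilde p/p'\notin[\frac12,2]$ have $\tilde p$-mass at most $3\varepsilon$. The first term of (3), applied to $\tilde p$, is therefore at most $\tau_W(p)+4\varepsilon$.

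Hence the best error on this class is at most $\tau_W(p)+6\varepsilon$ at loss $c\,\delta_k(W,T)$, and at least $\tau_W(p)-\varepsilon$ at loss $C\,\delta_k(W,T)$. An optimal design recovers the mass of the $W$ heaviest levels and essentially no more.

**Connection to DTM and flow matching.** Difference Transition Matching (DTM) draws $t$ uniformly from $\{0,\dots,T_0-1\}$ and $X_0\sim\mathcal N(0,I_n)$. It uses
$$A=(t,X_t),\qquad X_t=(1-t/T_0)X_0+(t/T_0)X,\qquad Y=X-X_0,$$
with $Y$ split into tokens of dimension $k$. These targets are unbounded, as are those of flow matching and noise prediction. The definition of tolerance still applies to them.

**Proposition 5.** *Fix $\varepsilon\in(0,1)$, and let $n$ be sufficiently large.*

*(a) For fixed $k\ge1$ dividing $n$, DTM has tolerance at most $C(1+\log T_0)\,T/n^2$.*

*(b) A mean-prediction design with $\frac1m\sum_i\mathbb E[(Y^i)^2\mid X=x]\le B$ for all $x$ has tolerance at most $CB\,T/n^2$.*

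So in the worst case, adding a head to the linear process does not improve the exponent. Changing the process without adding a head does not improve it either. Theorem 1 uses both freedoms together.

## 3 Related work

**Transition Matching.** The framework is due to Shaul et al. (2025), who adopt the backbone-and-head architecture of Li et al. (2024). Kim et al. (2025) prove advantages of TM over flow matching on the linear process, for Gaussians and separated mixtures. They do not optimize over designs. Distillation (Nie et al., 2026) and learned forward processes (Bartosh et al., 2026) adapt the supervision to the data distribution, so they lie outside our design space.

**Diffusion and flows.** Benton et al. (2024) proved a nearly linear upper bound on the number of Gaussian score queries. Xun and Price (2026) proved an $\widetilde\Omega(\sqrt n)$ lower bound using random codebooks. Chen and Wang (2026) used such codebooks to separate masked diffusion from uniform and Gaussian diffusion.

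The closest results are those of Chen et al. (2026) and Wang and Zhang (2026), who obtain the Gaussian trade-off up to logarithms. Their lower bounds mix codebooks of all sizes and hide each codeword until its likelihood ratio passes a cutoff. Our hard distribution, and our adversarial model for $T\le W$, use the same idea. We add an analysis that needs no property of the noise, covers flow heads, and applies to each probability profile. We also prove a bound for all designs with unlimited budgets.

**Sketching and information theory.** Sampling by hashing goes back to Jerrum, Valiant and Vazirani (1986). Dividing weights by uniform variables of limited independence and recovering a large entry is the method of Andoni et al. (2011) and Jowhari, Sağlam and Tardos (2011). PTM makes Bayes' rule carry out that division and uses the flow head for recovery.

Lemma 6 below rests on the mismatched-estimation identity of Verdú (2010) and on a martingale discretization as in Benton et al. (2024). Lemma 7 is a weighted soft-covering bound (Han and Verdú, 1993; Hayashi, 2006).

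## 4 Comparison of designs

**Main results.** The table gives the number of backbone evaluations at fixed accuracy and excess loss $\delta\le c/n$. The first row concerns smoothed targets in $\mathbb R^n$. There $\delta$ is inverse polynomial and bounds the excess noise-prediction loss per coordinate at every noise level.

| Supervision | Kernel | Evaluations | Source |
|---|---|---|---|
| Gaussian | mean | $\widetilde\Theta(\sqrt n+n^2\delta)$ | Chen et al.; Wang and Zhang |
| optimal | mean | $\Theta(1+n^2\delta)$ | Theorem 1 |
| linear (DTM) | flow head | $\Omega\big(n^2\delta/(1+\log T_0)\big)$ | Proposition 5 |
| optimal (PTM) | flow head, $k\ge2$ | $\Theta\big(1+n(n\delta)^k\big)$ | Theorem 1 |

**Dependence on the data.** The parameter in Theorems 2 and 4 is the spread of $\log(1/p(X))$. If this variable has known mean and standard deviation at most $\varsigma$, Chebyshev's inequality allows $W=O(1+\varsigma)$. The uniform distribution on any set of known size has $W=1$. It can be sampled with one evaluation at constant loss, however dependent its coordinates are.

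**Limitations.** The theorems compare designs at equal excess loss. They do not bound the network size or the training effort needed to reach that loss. The optimal PTM backbone is a weighted sum over the support of $p$, and hashing may make this sum hard to compute even when $p$ is simple.

The PTM sampler decodes repeated head samples, so it differs from the ancestral sampler of Shaul et al. We assume exact real arithmetic, and our constants are large. The results are worst-case statements and do not explain the measured gains of DTM on images.

## 5 Conclusions

We determined the optimal trade-off between backbone evaluations and training loss over the design space of Transition Matching. A generative head gives a polynomial advantage over every mean-prediction design, even when tokens are generated independently. The exponent of the trade-off is the token dimension. A natural next question is how much of this advantage survives when the backbone must be efficiently trainable on structured data.

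# Appendix

## A Two lemmas

### A.1 The loss of a flow head

Let $k\ge1$, and let $Y\sim P$ have bounded support in $\mathbb R^k$. Write $P_r$ for the law of $rY+Z$. The optimal field is $v^P_s(y)=\mathbb E[Y-Z\mid Y_s=y]$. For any field $v$, put
$$\mathcal E(P,v)=\int_0^1\mathbb E\|v_s(Y_s)-v^P_s(Y_s)\|^2\,\mathrm ds .$$
Let $P_{a,i}$ be the law of $Y^i$ given $A=a$. By orthogonality, $\Delta_p(v)$ is the average of $\mathcal E(P_{A,i},v^i(\cdot\mid A))$ over $A$ and $i$.

Let $G_\gamma=\gamma Y+\mathsf B_\gamma$, where $\mathsf B$ is an independent Brownian motion, and let $\psi_\gamma(g)=\mathbb E[Y\mid G_\gamma=g]$. With $r=s/(1-s)$, the pair $(Y,r(1+r)Y_s)$ has the law of $(Y,G_{r^2})$. Since $Y=Y_s+(1-s)(Y-Z)$, a field $v$ defines an estimate of $\psi$ by
$$\hat\psi_{r^2}\big(r(1+r)y\big)=y+(1-s)v_s(y).$$
Put $e(\gamma)=\mathbb E\|\hat\psi_\gamma(G_\gamma)-\psi_\gamma(G_\gamma)\|^2$. As $\mathrm dr=\mathrm ds/(1-s)^2$,
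$$\mathcal E(P,v)=\int_0^\infty e(r^2)\,\mathrm dr. \tag{4}$$

We use three standard facts (see Liptser and Shiryaev, 2001, Chapter 7).

- Given $G_\gamma$, the earlier path is a Brownian bridge independent of $Y$. Hence $\psi_\gamma(G_\gamma)$ is a martingale.
- In its own filtration, $G$ has drift $\psi_\gamma(G_\gamma)$ and unit diffusion.
- Suppose two processes start at $0$, have unit diffusion, and have bounded adapted drifts. The KL divergence of their path laws is half the expected integral of the squared difference of the drifts, evaluated along the first process (Girsanov's formula).

**Lemma 6.** *(a) For $P,P'$ with bounded support,*
$$\mathcal E(P,v^{P'})=\int_0^\infty\mathrm{KL}(P_r\|P'_r)\,\frac{\mathrm dr}{r^2}. \tag{5}$$
*If both are supported in $[-1,1]^k$, this is at most $(4k+5)\int_1^\infty\mathrm{KL}(P_r\|P'_r)\,r^{-2}\,\mathrm dr$.*

*(b) Let $R,\theta>0$. There is a procedure using at most $R^2/\theta+1$ evaluations of a field $v$ whose output law $\widetilde P$ satisfies, for every $P$ on $[-1,1]^k$,*
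$$\mathrm{KL}(P_R\|\widetilde P)\le\int_0^R r\,e(r^2)\,\mathrm dr+k\theta .$$

*Proof.* (a) Write $d(r)=\mathrm{KL}(P_r\|P'_r)$. By the bridge property, $d(r)$ is also the divergence between the two laws of the path of $G$ up to time $r^2$. Girsanov's formula gives $d(r)=\int_0^r t\,e(t^2)\,\mathrm dt$. Tonelli's theorem and (4) now give (5). They also give
$$\int_1^\infty e(r^2)\,\mathrm dr\le\int_1^\infty d(r)\,r^{-2}\,\mathrm dr.$$

It remains to treat $\gamma\le1$. Given $G_\gamma$, the vector $(G_4-G_\gamma)/(4-\gamma)$ equals $Y$ plus independent Gaussian noise of variance at most $1$ per coordinate. Its mean is $\psi_\gamma$ under $P$ and $\hat\psi_\gamma$ under $P'$. By Hoeffding's lemma, its unit projections are sub-Gaussian with variance proxy $k+1$.

The Donsker–Varadhan inequality therefore bounds $\|\psi_\gamma-\hat\psi_\gamma\|^2$ by $2(k+1)$ times the conditional KL divergence of $G_4$ given $G_\gamma$. By the chain rule and the monotonicity of $d$,
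$$e(\gamma)\le2(k+1)\,d(2)\le4(k+1)\int_2^\infty d(r)\,r^{-2}\,\mathrm dr .$$
Adding the ranges $r\le1$ and $r\ge1$ in (4) proves the bound.

(b) Project $\hat\psi$ onto the cube, which does not increase $e$. Draw $U$ uniformly from $(0,1)$, and put $\gamma_l=(l+U)\theta$ for $l\ge0$. Simulate a process $\hat G$ from $0$ with unit diffusion. Its drift is $0$ on $[0,\gamma_0)$ and $\hat\psi_{\gamma_l}(\hat G_{\gamma_l})$ on $[\gamma_l,\gamma_{l+1})$. Output $\hat G_{R^2}/R$.

Fix $U$ and evaluate both drifts along $G$. By the martingale property, their mean squared difference at $\gamma\in[\gamma_l,\gamma_{l+1})$ is at most
$$e(\gamma_l)+\mathbb E\|\psi_{\gamma_{l+1}}(G_{\gamma_{l+1}})\|^2-\mathbb E\|\psi_{\gamma_l}(G_{\gamma_l})\|^2 .$$
The last two terms telescope and contribute at most $k\theta$ to the time integral. The interval $[0,\gamma_0)$ also contributes at most $k\theta$. Finally,
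$$\mathbb E_U\sum_{\gamma_l<R^2}\theta\,e(\gamma_l)=\int_0^{R^2}e(\gamma)\,\mathrm d\gamma .$$
Girsanov's formula, data processing and convexity of KL finish the proof. ∎

### A.2 Soft covering

A channel with densities $K(z\mid x)$ has *size at most $Q$* if $K(z\mid x)\le K^*(z)$ for some function $K^*$ with $\int K^*\le Q$. A channel with $Q$ outputs has size at most $Q$. For $r\ge1$, the channel $y\mapsto ry+Z$ on $[-1,1]^k$ has size at most
$$\big(1+2r/\sqrt{2\pi}\big)^k\le(2r)^k .$$
Randomizing the input of a channel does not increase its size.

Write $|\mu|$ for the mass of a finite measure, and $\mu K$ for its output density. Define
$$\mathcal K(\mu,\mu')=|\mu|\;\mathrm{KL}\Big(\frac{\mu K}{|\mu|}\,\Big\|\,\frac{\mu'K}{|\mu'|}\Big).$$

**Lemma 7.** *Let $K$ have size at most $Q$. Let $\nu$ be a probability measure, and let $\mu^0\ge\rho\nu$ be a fixed finite measure, with $\rho>0$. Let $\mu=\mu^0+\sum_j\xi_j\delta_{x_j}$, where the finitely many pairs $(\xi_j,x_j)$ are pairwise independent and the $\xi_j\ge0$ are bounded. Suppose that, for some $u>0$ and all $l\in\mathbb Z$,*
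$$\sum_j\mathbb E\big[\xi_j\,\mathbf 1\{2^{-l-1}u<\xi_j\le2^{-l}u\}\,\delta_{x_j}\big]\le a_l\,\nu$$
*as measures. Then*
$$\mathbb E\,\mathcal K(\mu,\mathbb E\mu)\le\sum_l a_l\log\big(1+2^{-l}uQ/\rho\big).$$

*Proof.* Let $f=\mu K$ and $\bar f=\mathbb Ef\ge\rho\,\nu K$. We have
$$\mathcal K(\mu,\mathbb E\mu)=\int f\log\frac f{\bar f}-|\mu|\log\frac{|\mu|}{\mathbb E|\mu|}.$$
The subtracted term has nonnegative mean by Jensen's inequality. Where $\nu K(z)=0$, the hypothesis gives $f(z)=\bar f(z)$ almost surely, so these points contribute nothing.

At any other $z$, expand the leading factor $f$ into its summands. The summand $\mu^0K$ contributes at most $0$ in expectation, because $\mathbb E\log(f/\bar f)\le0$. For summand $j$, pairwise independence gives $\mathbb E[f\mid\xi_j,x_j]\le\bar f+\xi_jK^*$. Conditional Jensen and the hypothesis yield
$$\mathbb E\,f\log\frac f{\bar f}\le\sum_j\mathbb E\Big[\xi_jK(z\mid x_j)\log\Big(1+\frac{\xi_jK^*}{\rho\,\nu K}\Big)\Big]\le\sum_la_l\,\nu K\,\log\Big(1+\frac{2^{-l}uK^*}{\rho\,\nu K}\Big).$$
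Integrate in $z$ and apply Jensen's inequality for the probability density $\nu K$. ∎

## B Training and sampling algorithms

### B.1 The design

We may assume $T\le W$, since replacing a larger $T$ by $W$ leaves $\delta_k(W,T)$ unchanged. Put $k'=\max\{k,1\}$.

There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time (Spielman, 1996). Append zeros to such a code. This gives a map $\mathrm{Enc}:\mathcal X\to\{0,1\}^{m_0}$ with $m_0=O(n)$ and two properties:

- At least $3/4$ of the bits of every codeword are zero.
- Any $\zeta m_0$ errors can be corrected, where $\zeta\in(0,1/4)$ is an absolute constant.

Fix the constants
$$\eta=\frac\varepsilon{10},\quad\alpha=\frac{\eta^2}{100},\quad\beta=\frac{\zeta\eta^2\alpha^2}2,\quad J=\lceil\eta^{-3}\beta^{-2}\rceil,\quad\lambda=\frac{\eta\alpha}2,\quad\omega=\frac{\eta^2\beta}{2k'} .$$
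Then put
$$b=\eta JT,\qquad I=\bigcup_{l\in\mathcal I}\Big[\frac{\eta2^{-l-1}}b,\frac{2^{-l}}b\Big],\qquad H=\int_I\frac{\mathrm dt}t,\qquad u=\frac{\lambda\eta T}H .$$
We have $b\ge1/\eta$, $I\subset(0,1)$ and $W\log2\le H\le W\log(2/\eta)$. Hence $u\asymp T/W$ and $u\le2\lambda\eta$.

Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. A condition is $A=(A_1,\dots,A_J)$, with $A_j\in\mathbb T^{(1+k')\times(n+1)}$. We call each $A_j$ a *trial*. It has $m_0$ tokens and defines
$$(U_{j,x},\Theta_{j,x})=A_j\binom1x\in\mathbb T\times\mathbb T^{k'},\qquad y_{j,i}(x)=\Theta_{j,x}+\big(\tfrac12\mathrm{Enc}_i(x),0,\dots,0\big)\bmod1 .$$
If $A_j$ is uniform and $x\ne x'$, then $U_{j,x},\Theta_{j,x},U_{j,x'},\Theta_{j,x'}$ are independent and uniform. Indeed, the map from $A_j$ to this tuple is a surjective homomorphism of tori.

**Algorithm 1: PTM training example, given $X=x$.**

1. Draw all $A_j$ uniformly. Draw all tokens $Y^{j,i}$ uniformly from $[0,1)^{k'}$, independently.
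2. With probability $\lambda$, choose $j$ uniformly and *plant* $x$ in trial $j$:
   - Draw $U$ with density $\mathbf 1_I(t)/(Ht)$.
   - Reset the top left entry of $A_j$ so that $U_{j,x}=U$.
   - Set $Y^{j,i}=y_{j,i}(x)$ for all $i$.
3. If $k=0$, use the targets $\mathbf 1\{Y^{j,i}\ge1/2\}$.

The sampler divides $[0,1)^{k'}$ into $Q=M^{k'}$ equal half-open cubes, called *cells*. The even integer $M$ is chosen as follows.

- For $k=0$, take $M=2$.
- For $k=1$, draw $M$ uniformly from $\{2,4,8,\dots,2^S\}$, where $S=1+\lfloor\log_2(W/T)\rfloor$.
- For $k\ge2$, take $M=2\lceil(W/T)^{1/k}\rceil$.

In every case $uQ\le C$. Put $R=C_1M$, where $\mathbb P(\|Z\|_\infty\ge\omega C_1)\le\alpha\eta^2$. Put $N_0=\lceil C_2W^2\rceil$, with $C_2$ fixed below.

**Algorithm 2: PTM sampling.**

1. Evaluate the backbone at $T$ independent uniform conditions. This gives $JT$ trials.
2. For each token $i$ of each trial, form an estimate $\hat P_i$ on cells.
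   - If $k\ge1$, run Lemma 6(b) independently $N_0$ times with $\theta=1/N_0$. Divide the outputs by $R$, reduce them modulo $1$, and record the cell frequencies.
   - If $k=0$, take $\hat P_i=(1-v^i,v^i)$.
3. Token $i$ *marks* cell $w$ if
$$z_i(w):=\frac{\hat P_i(w)-1/Q}{u(1-1/Q)}\ge1 .$$
4. Find the first trial in which some cell is marked by more than half of the tokens. Form the word with $0$ at those tokens and $1$ elsewhere. Decode it and return the result. If there is no such trial, or decoding fails, return $0^n$.

The claims of Theorem 2 about sizes and running time follow from these definitions.

### B.2 Proof of Theorem 2

**The posterior.** Put
$$V_{j,x}=\frac{p(x)}{b\,U_{j,x}}\,\mathbf 1_I(U_{j,x}),\qquad D=1-\lambda+u\sum_{j,x}V_{j,x}.$$
Take densities with respect to the uniform law of $A$. The joint density of $A$ and the event that $x$ was planted in trial $j$ is
$$\frac{\lambda\,p(x)\,\mathbf 1_I(U_{j,x})}{JH\,U_{j,x}}=uV_{j,x}.$$
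So the training law of $A$ has density $D\ge1-\lambda$.

Fix a trial and drop its index. Let $P_i(w)$ be the posterior probability that $Y^i+Z/R$ lies in cell $w$ modulo $1$. Let $\kappa_{x,i}(w)$ be the same probability for $y_i(x)+Z/R$. For $k=0$, omit the noise and use the token before step 3 of Algorithm 1. Unplanted tokens are uniform on the torus, so
$$P_i(w)=\frac1Q+\frac uD\sum_xV_x\Big(\kappa_{x,i}(w)-\frac1Q\Big). \tag{6}$$

From now on the conditions are uniform, as in Algorithm 2. On $(0,\infty)$, the variable $V_x$ has density at most $p(x)/(bt^2)$. Thus, for $\varphi\ge0$ with $\varphi(0)=0$,
$$\sum_{\text{all }JT\text{ trials}}\ \sum_x\mathbb E\,\varphi(V_x)\le\frac1\eta\int_0^\infty\frac{\varphi(t)}{t^2}\,\mathrm dt. \tag{7}$$

**An ideal sampler.** Consider the first trial in which exactly one $x$ has $V_x\ge1$. The ideal sampler returns this $x$, or $0^n$ if there is no such trial.

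Suppose $\mathrm{lev}_p(x)\in\mathcal I$. Then $[\eta p(x)/b,\,p(x)/b]\subset I$, so $\mathbb P(V_x\ge1)\ge(1-\eta)p(x)/b$. By pairwise independence, the conditional probability that another string also reaches $1$ is at most $1/b\le\eta$. Each trial stops the sampler with probability at most $1/b$, and the trials are independent. So $x$ is returned with probability at least
$$\frac{(1-\eta)^2p(x)}b\sum_{l=0}^{JT-1}\Big(1-\frac1b\Big)^l\ge(1-\eta)^2(1-e^{-1/\eta})\,p(x)\ge(1-3\eta)\,p(x).$$
The ideal sampler therefore has error at most $p\{\mathrm{lev}_p\notin\mathcal I\}+3\eta$. It remains to show that Algorithm 2 usually agrees with it.

**Bad events.** Define the contribution of the light strings by
$$\Gamma_i(w)=\sum_{x:V_x<\beta}V_x\big(\kappa_{x,i}(w)-1/Q\big).$$
Call a token *noisy* if $\|\Gamma_i\|_\infty>\alpha$. Given $M$, each of the following events has probability at most $\eta$.

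- $E_1$: some $V_x$ lies in $[1-20\alpha,1+20\alpha]$. By (7), the probability is at most $50\alpha/\eta$.
- $E_2$: some $V_x$ exceeds $\eta^{-2}$. The bound follows from (7).
- $E_3$: some trial has two strings with $V_x\ge\beta$. By pairwise independence, the probability is at most $JT/(b\beta)^2$.
- $E_4$: some string with $V_x\ge\beta$ has a coordinate of $\Theta_x$ within $\omega/M$ of a multiple of $1/M$. Since $\Theta_x$ is independent of $V_x$, the probability is at most $2k'\omega/(\eta\beta)$.
- $E_5$: the event $E_2$ fails and some condition has $D>1+\alpha$. Delete from $D$ the terms with $V_x>\eta^{-2}$. What remains has mean at most $1$. By pairwise independence and (7), its variances over the $T$ conditions sum to at most $u^2\eta^{-3}$. Chebyshev's inequality gives the bound $u^2/(\eta^3\alpha^2)$.
- $E_6$: in some trial, more than a fraction $\zeta/2$ of the tokens are noisy. The cross terms of $\mathbb E\|\Gamma_i\|_2^2$ vanish, by the independence noted in B.1 and because $\mathbb E\kappa_{x,i}(w)=1/Q$. Also $\|\kappa_{x,i}-1/Q\|_2\le1$. By (7), these second moments sum over trials to at most $\beta/\eta$. Markov's inequality gives the bound $2\beta/(\zeta\eta\alpha^2)$.

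**Model error.** First let $k\ge1$, and put
$$d_i^2=\sum_w\Big(\sqrt{\hat P_i(w)}-\sqrt{P_i(w)}\Big)^2 .$$
Outside $E_2\cup E_3$, formula (6) shows that a token that is not noisy has
$$P_i(w)\le1/Q+2u(\eta^{-2}+\alpha)\le C/Q .$$
We also have $|\hat P_i(w)-P_i(w)|\le2\sqrt{P_i(w)}\,d_i+d_i^2$ and $uQ\le C$. So there is a constant $c_1$ such that, for these tokens,
$$d_i^2\le c_1u^2Q\quad\Longrightarrow\quad\|\hat P_i-P_i\|_\infty\le\alpha u. \tag{8}$$
Call a token *inaccurate* if $d_i^2>c_1u^2Q$. For $k=0$, call it inaccurate if $\|\hat P_i-P_i\|_\infty>\alpha u$. Let $E_7$ be the event that, in some trial, more than a fraction $\zeta/2$ of the tokens are inaccurate. We claim that
$$\mathbb P(E_7)\le\eta+C\Delta_p(v)/\delta_k(W,T). \tag{9}$$

Since $D\ge1/2$, the uniform law of $A$ is at most twice its training law. For $k=0$, Markov's inequality therefore gives
$$\mathbb P(E_7)\le CT\Delta_p(v)/u^2\le CW^2\Delta_p(v)/T,$$
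which proves (9).

For $k\ge1$, let $\bar e$ be the function $e$ of A.1, averaged over tokens and over the training law of $A$. By (4), $\int_0^\infty\bar e(r^2)\,\mathrm dr=\Delta_p(v)$.

Squared Hellinger distance is at most both the KL divergence and the $\chi^2$ divergence. The empirical law of $N_0$ samples on $Q$ cells has expected $\chi^2$ divergence at most $Q/N_0$ from the sampled law. The triangle inequality, data processing and Lemma 6(b) thus bound the token average of $\mathbb E[d_i^2\mid M]$ by
$$4\int_0^Rr\,\bar e(r^2)\,\mathrm dr+\frac{2(k+Q)}{N_0}.$$
By Markov's inequality and $u\asymp T/W$,
$$\mathbb P(E_7\mid M)\le\frac{CW^2}{TQ}\Big(\int_0^{C_1M}r\,\bar e(r^2)\,\mathrm dr+\frac{k+Q}{N_0}\Big).$$
Choose $C_2$ so that the second term contributes at most $\eta$.

For $k\ge2$ we have $Q\ge W/T$, so the first term is at most $CW(W/T)^{1/k}\Delta_p(v)$. For $k=1$, averaging the first term over $M$ gives
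$$\frac{CW^2}{TS}\int_0^\infty r\,\bar e(r^2)\sum_{l:\,2^l\ge r/C_1}2^{-l}\;\mathrm dr\ \le\ \frac{CW^2}{TS}\,\Delta_p(v)$$
as an upper bound. Since $S\asymp\log(eW/T)$, this proves (9).

**Agreement.** Suppose none of $E_1,\dots,E_7$ occurs, and fix a trial. At most one string $x$ has $V_x\ge\beta$. Let $V$ be its value, and let $w_i$ be the cell of $y_i(x)$. If there is no such string, put $V=0$ and choose $w_i$ arbitrarily.

Call a token *good* if it is neither noisy nor inaccurate. At least a fraction $1-\zeta$ of the tokens are good. Since $M$ is even, a shift by $1/2$ preserves the grid of cells. The failure of $E_2$ and $E_4$, together with the choice of $R$, gives
$$V\,\big|\kappa_{x,i}(w)-\mathbf 1\{w=w_i\}\big|\le\alpha .$$
By (6) and (8), every good token satisfies
$$\Big|z_i(w)-\frac VD\cdot\frac{\mathbf 1\{w=w_i\}-1/Q}{1-1/Q}\Big|\le10\alpha .$$
Here $|D-1|\le\alpha$ and $|V-1|>20\alpha$. A good token therefore marks exactly the cell $w_i$ if $V\ge1$, and marks no cell otherwise.

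If $V<1$, no cell is marked by more than a fraction $\zeta$ of the tokens, so the trial is skipped. If $V\ge1$, the cell of $\Theta_x$ is marked by a fraction at least $3/4-\zeta>1/2$. Every other cell is marked by a fraction at most $1/4+\zeta<1/2$. The word formed in step 4 agrees with $\mathrm{Enc}(x)$ on all good tokens, so it decodes to $x$.

The two samplers thus agree except with probability $7\eta+C\Delta_p(v)/\delta_k(W,T)$. Adding the error of the ideal sampler proves (3). ∎

### B.3 Proof of Proposition 3

Fix a trial and a token $i$, and put $\xi_x=uV_x$. Let $\nu$ be the uniform law on $[0,1)^k$. The posterior law of the token is
$$P=\frac1D\Big(\mu^0+\sum_x\xi_x\delta_{y_i(x)}\Big),\qquad\mu^0=\Big(D-\sum_x\xi_x\Big)\nu\ge\frac\nu2 .$$
Keep the $L$ atoms with the largest $\xi_x$, breaking ties lexicographically. Spread the mass of the remaining atoms uniformly, and call the result $P'$.

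The latent $h^i(a)$ lists the weights and locations of the kept atoms. The head returns $v^{P'}$. This is an explicit expression in Gaussian densities and error functions.

Condition on the first rows of all the $A_j$. Then $D$ and the $\xi_x$ are fixed, and the $y_i(x)$ are pairwise independent and uniform. Let $\mu$ be $\mu^0$ plus the dropped atoms. By joint convexity of KL,
$$D\cdot\mathrm{KL}(P_r\|P'_r)\le\mathcal K(\mu,\mathbb E\mu)$$
for the channel $y\mapsto ry+Z$. Lemmas 6(a) and 7 give
$$\mathbb E\big[D\,\mathcal E(P,v^{P'})\mid\text{first rows}\big]\le C\sum_{x\text{ dropped}}\xi_x\int_1^\infty\log\big(1+4(2r)^k\xi_x\big)\frac{\mathrm dr}{r^2}\le C\sum_{x\text{ dropped}}\xi_x^{1+1/k}.$$
The last step uses $\int_0^\infty\log(1+t^k)\,t^{-2}\,\mathrm dt<\infty$, which holds for $k\ge2$.

Since $u/b\le1/W$, the densities of the $\xi_x$ on $(0,\infty)$ sum to at most $1/(Wt^2)$. Given $\xi_x=t$, pairwise independence and Markov's inequality show that $x$ is dropped with probability at most $\min\{1,1/(LWt)\}$. The training law has density $D$, so
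$$\Delta_p(v)\le\frac CW\int_0^\infty t^{1/k-1}\min\Big\{1,\frac1{LWt}\Big\}\mathrm dt\le\frac CW(LW)^{-1/k}\le CL^{-1/k}\delta_k(W,T).\qquad∎$$

## C The converse

### C.1 Proof of Theorem 4

**The hard distribution.** Put $N=2^n$, $\rho=\varepsilon/13$ and $F=\lceil1/\rho\rceil$. Assume that $|\mathrm{supp}\,p|\le\rho N/F$.

Let $p^\circ$ be the restriction of $p$ to its $W$ heaviest levels. List the remaining nonzero probabilities as $(p_j)$. They sum to $\tau=\tau_W(p)$. Each remaining level has mass at most $1/W$, and an interval $(t,2t]$ meets at most two levels. Hence
$$\sum_{j:\,t<p_j\le2t}p_j\le\frac2W\qquad\text{for all }t>0. \tag{10}$$
For each *copy* $f=1,\dots,F$, draw independent uniform strings $x^f_j$, and put
$$p^f=\frac1{1+\rho}\Big(\rho\,\mathrm{Unif}(\mathcal X)+p^\circ+\sum_jp_j\delta_{x_j^f}\Big).$$
The target $\tilde p$ will be a realization of $p^1$.

**Posteriors.** Let $q_0$ be the law of $A$ for uniform data, and let $\nu_a$ be the corresponding posterior of $X$. Fix versions of $\nu_a$, and of the token laws given $(A,X)=(a,x)$, for every $a$. None of these depends on the data distribution. The law of $A$ given $X=x$ is $N\nu_a(x)\,q_0(\mathrm da)$.

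Fix $a$ and suppress it. Define
$$\mu^f=\mu^0+\sum_j\xi^f_j\delta_{x^f_j},\qquad\mu^0(x)=\nu(x)\big(\rho+Np^\circ(x)\big),\qquad\xi_j^f=Np_j\,\nu(x_j^f).$$
Under $p^f$, the condition has density $|\mu^f|/(1+\rho)$ with respect to $q_0$. The posterior of $X$ is $\mu^f/|\mu^f|$. By (10), for every $x$ and every $t>0$,
$$\sum_j\mathbb E\big[\xi^f_j\mathbf 1\{x_j^f=x,\ t<\xi^f_j\le2t\}\big]=\nu(x)\sum_{j:\,t<Np_j\nu(x)\le2t}p_j\ \le\ \frac2W\,\nu(x). \tag{11}$$
This estimate holds whatever the supervising process is.

Given a threshold $u>0$, say that $a$ *exposes* copy $f$ if some $\xi_j^f$ exceeds $u$. Applying (11) with $t=2^lu$, $l\ge0$, gives
$$\mathbb P(a\text{ exposes }f)\le\sum_j\mathbb P(\xi^f_j>u)\le\frac4{Wu}. \tag{12}$$
Let $\check\mu^f$ be $\mu^f$ with the terms $\xi_j^f>u$ deleted. Put $\bar\mu=\mathbb E\check\mu^f$, which is not random. Lemma 7 and (11) show that, for every channel of size at most $Q$,
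$$\mathbb E\,\mathcal K(\check\mu^f,\bar\mu)\le\frac2W\,\Lambda\Big(\frac{uQ}\rho\Big),\qquad\Lambda(z)=\sum_{l\ge0}\log(1+2^{-l}z). \tag{13}$$

**From channels to loss.** A model *answers with* a measure $\mu'$ at $a$ if, for each token, it returns the optimal field for $X\sim\mu'/|\mu'|$. When $k=0$, it returns the mean instead.

Suppose that $\mathbb E\,\mathcal K(\mu^1_a,\mu'_a)\le\Psi(a,Q)$ for all $a$ and all fixed channels of size at most $Q$. Then
$$\mathbb E\,\Delta_{p^1}(v)\le(4k+5)\int\!\!\int_0^1\Psi\big(a,2^{k+1}\sigma^{-k}\big)\,\mathrm d\sigma\,q_0(\mathrm da). \tag{14}$$
For $k\ge1$, this follows from Lemma 6(a), applied to the channels $x\mapsto rY^i+Z$, with $\sigma=1/r$. For $k=0$, use the channel that outputs a random sign with mean $Y^i$. By Pinsker's inequality, the squared difference of the means is at most twice the KL divergence.

We also need that, for any constant $C_0$ and all $0<t\le1$,
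$$\int_0^1\Lambda(C_0t\sigma^{-k})\,\mathrm d\sigma\le C\,\Phi_k(t). \tag{15}$$
Where $t\sigma^{-k}\le1$, use $\Lambda(z)\le2z$. This settles $k=0$. For $k\ge1$ and $\sigma<t^{1/k}$, use $\Lambda(z)\le Cz^{1/(2k)}$. That range contributes at most $Ct^{1/k}\le C\Phi_k(t)$.

Call a drawn string *isolated* if it differs from all other drawn strings and lies outside $\mathrm{supp}\,p^\circ$. Let $\mathcal C^f$ be the set of isolated strings of copy $f$. In each of the two cases below, we construct a model with
$$\mathbb E\,\Delta_{p^1}(v)\le C\,\delta_k(W,T),\qquad\mathbb E\,\hat p(\mathcal C^1)\le2\rho. \tag{16}$$

**The case $T\le W$.** Take $u=4T/(\rho W)$. The model answers with $\mu^1$ if $a$ exposes copy $1$, and with $\bar\mu$ otherwise. In the first case its error is zero. In the second case $\mu^1=\check\mu^1$. So (13), (14) and (15) give the loss bound in (16).

Now run the sampler, with the same randomness, on the model that always answers with $\bar\mu$. The queries and the output of this reference run are independent of the drawn strings. By (12), some reference query exposes copy $1$ with probability at most $4T/(Wu)=\rho$. If none does, the two runs coincide. The reference output lies in $\mathcal C^1$ with probability at most $|\mathrm{supp}\,p|/N\le\rho$. This proves (16).

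**The case $T>W$.** Take $u=1$. The model always answers with $\mu^+=\sum_f\mu^f$. It is symmetric in the copies, and the sets $\mathcal C^f$ are disjoint. Hence $\mathbb E\,\hat p(\mathcal C^1)\le1/F\le\rho$, however many evaluations are made.

To bound the loss, fix $a$ and a channel of size at most $Q$. Let $\mathcal H_f$ be the event that $a$ exposes copy $f$, and let $\mathcal H=\bigcup_f\mathcal H_f$. Expanding the logarithms gives
$$\sum_f\mathcal K(\mu^f,\bar\mu)=\sum_f\mathcal K(\mu^f,\mu^+)+\mathcal K(\mu^+,\bar\mu).$$
Outside $\mathcal H$, every $\mu^f$ equals $\check\mu^f$. So symmetry and (13) give
$$\mathbb E\big[\mathbf 1_{\mathcal H^c}\,\mathcal K(\mu^1,\mu^+)\big]\le\frac2W\Lambda(Q/\rho).$$

To handle $\mathcal H$, put $Z_f=|\mu^f|$ and $z(a)=\mathbb EZ_f$. Since $\mu^+\ge\mu^1$ and $\log(1+t)\le\sqrt t$,
$$\mathcal K(\mu^1,\mu^+)\le Z_1\log\frac{\sum_fZ_f}{Z_1}\le\sum_{f\ne1}\sqrt{Z_1Z_f}.$$
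The variable $Z_f-\xi_j^f$ is independent of $\xi_j^f$ and has mean at most $z$. By (11) and (12),
$$\mathbb E\big[\mathbf 1_{\mathcal H_f}\sqrt{Z_f}\big]\le\sum_j\mathbb E\Big[\mathbf 1\{\xi^f_j>1\}\Big(\sqrt{\xi^f_j}+\sqrt{Z_f-\xi^f_j}\Big)\Big]\le\frac2W\sum_{l\ge0}2^{-l/2}+\frac{4\sqrt z}W\le\frac{7+4\sqrt z}W .$$
The copies are independent. So for every $f'$ and every $f\ne1$,
$$\mathbb E\big[\mathbf 1_{\mathcal H_{f'}}\sqrt{Z_1Z_f}\big]\le\frac{7\sqrt z+4z}W\le\frac{8(1+z)}W .$$
We may therefore apply (14) with
$$\Psi(a,Q)=\frac{2\Lambda(Q/\rho)+8F^2(1+z(a))}W .$$
Since $\int z\,\mathrm dq_0=1+\rho$, inequality (15) bounds the expected loss by $C/W=C\delta_k(W,T)$. This proves (16).

**Choosing a realization.** Let $\chi$ be the sum of $p_j$ over those $j$ for which $x_j^1$ is not isolated. Then $\mathbb E\chi\le F|\mathrm{supp}\,p|/N\le\rho$. By three applications of Markov's inequality, some realization satisfies
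$$\chi\le4\rho,\qquad\hat p(\mathcal C^1)\le8\rho,\qquad\Delta_{p^1}(v)\le4C\,\delta_k(W,T).$$
For this realization, $p^1(\mathcal C^1)\ge(\tau-\chi)/(1+\rho)\ge\tau-5\rho$. Therefore
$$\mathrm{TV}(\hat p,p^1)\ge\tau-13\rho=\tau-\varepsilon .$$
Finally, start from $p^\circ+\sum_jp_j\delta_{x^1_j}$ and move the non-isolated atoms to distinct unused strings. The result is a relabeling of $p$, within total variation $\chi+\rho\le\varepsilon$ of $p^1$. ∎

### C.2 Proof of Theorem 1

For the lower bound on $\delta^*_k$, take $W=n+\lceil\log_2(3/\varepsilon)\rceil$ and $\mathcal I=\{0,\dots,W-1\}$. For every $p$, the strings whose level is outside $\mathcal I$ have mass at most $2^{n-W}\le\varepsilon/3$. Apply Theorem 2 with accuracy $\varepsilon/3$. It gives error at most $\varepsilon$ whenever $\Delta_p(v)\le c\,\delta_k(W,T)$.

For the upper bound, put $n'=\lfloor n/2\rfloor$. Let $p$ have $2^l$ strings of probability $2^{-l}/n'$, for each $l=1,\dots,n'$. It has $n'$ levels of equal mass. Its support has fewer than $2^{n/2+1}$ strings, which is at most $c2^n$ for large $n$.

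Apply Theorem 4 with accuracy $\varepsilon'=(1-\varepsilon)/3$ and $W=\lfloor\varepsilon'n'\rfloor$. Then $\tau_W(p)\ge1-\varepsilon'$. So every design and sampler has error at least $1-2\varepsilon'>\varepsilon$ on some input with loss at most $C\delta_k(W,T)$.

In both directions $W\asymp n$, so $\delta_k(W,T)\asymp\delta_k(n,T)$. ∎

### C.3 DTM and flow matching: proof of Proposition 5

Take $p$, $W\asymp n$ and $\varepsilon'$ from the second half of C.2. Use the first model of C.1, with $u=4T/(\rho W)$. The bound on $\mathbb E\,\hat p(\mathcal C^1)$ used neither $T\le W$ nor boundedness of the targets. So only the loss has to be estimated again.

(a) Given $A$, the token is $Y^i=(X^i-X_t^i)/(1-t/T_0)$, with $X^i\in\{0,1\}^k$. By (5), $\mathcal E(P,v^{P'})$ is unchanged when both laws are translated, and it scales linearly when both are dilated.

By Lemma 6(a) and data processing, the token's excess loss is therefore at most $(4k+5)/(1-t/T_0)$ times the KL divergence between the true and the answered laws of $X^i$. The channel $x\mapsto x^i$ has size $2^k$. The mean of $1/(1-t/T_0)$ is at most $1+\log T_0$. So (13) gives
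$$\mathbb E\,\Delta_{p^1}(v)\le C(1+\log T_0)\,\frac uW\le C(1+\log T_0)\,\frac T{n^2}.$$

(b) Fix $a$ and $i$. Let $\phi(x)=\mathbb E[Y^i\mid A=a,X=x]$, and let $\bar\phi$ be its mean under $\bar\mu/|\bar\mu|$. The squared error at $a$, multiplied by $|\mu^1|$, is at most
$$\frac1\rho\Big(\sum_x\check\mu^1(x)\,(\phi(x)-\bar\phi)\Big)^2 .$$
The inner sum has mean zero, and it is a constant plus independent terms. By (11) and $\nu\le\bar\mu/\rho$, its variance is at most
$$\frac{4u}W\sum_x\nu(x)(\phi(x)-\bar\phi)^2\le\frac{4u}{\rho W}\sum_x\bar\mu(x)\,\phi(x)^2 .$$
Now use $\bar\mu\le\mathbb E\mu^1$, integrate against $q_0$, and average over $i$. The last sum contributes at most $(1+\rho)B$. Hence
$$\mathbb E\,\Delta_{p^1}(v)\le\frac{8uB}{\rho^2W}\le\frac{CBT}{n^2}.$$

In both cases, choosing a realization as in C.1 gives an input with the stated loss on which the sampler has error greater than $\varepsilon$. ∎
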